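\documentclass[letterpaper, 12pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\ad{{\rm ad}}
\def\d{\partial}
\def\Re{{\rm Re}\,}
\def\Im{{\rm Im}\,}
\def\Tr{{\rm Tr}}
\def\rT{{\rm T}}
\def\re{{\rm e}}
\def\rd{{\rm d}}
\def\bE{{\bf E}}
\def\bP{{\bf P}}
\def\mR{{\mathbb R}}
\def\cD{{\cal D}}
\def\cE{{\cal E}}
\def\cG{{\cal G}}
\def\cI{{\cal I}}
\def\bra{\langle}
\def\ket{\rangle}
\def\wL{\widetilde{\Lambda}}
\def\eps{\epsilon}

\title{\Large \bf Critical Risk-sensitive Storage Functions for Linear Quantum
Stochastic Systems under Trigonometric Lur'e Type Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\onecolumn
\begin{document}
\maketitle

\begin{abstract}
This paper studies how fast a risk-sensitive storage function can grow while its
expectation stays bounded. The system is a stable open quantum harmonic oscillator
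whose Hamiltonian is perturbed by a finite trigonometric sum in one linear
combination of the system variables, as in Josephson circuits. The storage functions
are $(1+\xi)^{\theta\xi}$, where $\xi^2$ is a positive definite quadratic form. For
every one-mode system, the critical value of $\theta$ is 3 divided by the peak of the
nominal impulse response, with 2 in place of 3 in a degenerate case. It does not depend
on the amplitude of the perturbation. Below this value, the expectation is bounded in
time for sub-Gaussian initial states. Above it, the expectation is infinite in every
invariant state. The formula with 3 also holds for any number of modes if the
perturbation channel is nondegenerate and passive and $\xi^2$ is its passivity storage
function. If such a channel is also damped, we find the exact asymptotics of the
invariant cumulant-generating function of its momentum, and show that $\xi$ has the
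tail $\exp(-(3+o(1))r\ln r)$.
\end{abstract}

\section{Introduction}

Open quantum harmonic oscillators, described by linear quantum stochastic differential
equations (QSDEs) \cite{HP}, have Gaussian invariant states when they are stable.
Dissipativity theory \cite{W} measures how much of this localization survives a
perturbation of the Hamiltonian, by asking which storage functions keep a bounded
expectation. Quadratic storage functions give robust mean square stability
\cite{PUJ,SVP}. Vladimirov and Petersen \cite{VP} introduced the risk-sensitive moment
$\bE\re^{X^{\rT}\Pi X/2}$ for systems with Lur'e type perturbations
$\varphi(c^{\rT}X)$. They derived a differential inequality for it under an operator
ordering condition on the perturbation. For a classical system, a bounded force
$\varphi'$ keeps this moment bounded for small $\Pi$. In the quantum case, the Josephson
potential $\varphi=\cos$ is a combination of displacement operators, and these can act
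repeatedly. We therefore ask which storage function is the fastest growing one that such
a system tolerates, and which parameters of the system determine it.

The closest results known to us are of two kinds. For the quantum Fokker-Planck equation
with a perturbed harmonic potential, invariant states were studied in \cite{AFN}. For
small perturbations they were placed in polynomially weighted spaces in \cite{AGG}, where
the perturbation was also observed to be unbounded in the Gaussian weighted space.
Exponential weights were used for a related nonlocal equation in \cite{SA}. In the QSDE
setting, the quasi-characteristic function under Weyl perturbations was analysed in
\cite{V15,VPJ}, and \cite{V22} bounds risk-sensitive moments through the
moment-generating function when the latter has Gaussian growth. There are also moment
and photon number tail bounds for polynomial generators \cite{GMR,KMHM}, and exponential
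energy moments have been used to justify effective descriptions of bosonic systems
\cite{UQC}. We are not aware of matching upper and lower bounds for the tails of a damped
oscillator with a trigonometric potential.

The present paper provides such bounds, with no smallness assumption on $\varphi$, for
all stable one-mode systems and for stable multimode systems with a nondegenerate passive
channel. The critical growth is $\exp(\theta r\ln r)$ in the phase-space radius $r$. This
scale is familiar from L\'evy processes with bounded jumps \cite[Section 26]{S}, for which
the critical $\theta$ is the reciprocal of the largest jump. Here it is \emph{three} times
the reciprocal of the peak response to the largest jump, or twice that reciprocal for a
degenerate mode (Theorem~\ref{th:main}). Informally, a fast oscillator averages the
potential out, and only the noise turns its virtual displacements into real ones, at a rate
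proportional to $r^{-2}$. To overcome the damping, about $r$ of them must occur within a
time of order one, which has probability about $r^{-2r}/r!\approx r^{-3r}$.

The proofs do not rely on this picture. They combine conjugation by exponential weights,
in the manner of Combes and Thomas \cite{CT}, with two steps of a nonunitary
Schrieffer-Wolff type transformation \cite{SW}, which is estimated in analytic norms of
the kind used for quantum normal forms \cite{BGP}. The derivative of the transformed weight
is written through a rate operator, following \cite{VP}. The rate $r^{-2}$ then appears as
its Ito correction term.

\section{Systems with trigonometric perturbations}\label{sec:sys}

We use the model of \cite{VP} with one perturbation channel. The vector $X$ consists of $n$
self-adjoint operators in the Schr\"odinger representation of the canonical commutation
relations (CCRs) $[X,X^{\rT}]=i\Theta$, where $\Theta$ is real, antisymmetric and
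nonsingular. It is coupled through the operators $MX$, with $M$ a real matrix, to a quantum
Wiener process $W$ with Ito matrix $\Omega=V+iJ/2\succcurlyeq0$. The Hamiltonian is
\begin{equation}\label{H}
 H=X^{\rT}RX/2+\varphi(q),\qquad q:=c^{\rT}X,\qquad
 \varphi(y)=\sum_{\omega}a_\omega\re^{i\omega y}.
\end{equation}
Here, $R$ is real and symmetric, $c\in\mR^n\setminus\{0\}$, and the sum is over finitely many
nonzero real frequencies, with $a_{-\omega}=\overline{a_\omega}$ and $\varphi\not\equiv0$. We
scale $c$ so that \emph{the highest frequency is $1$}, with $a_1\ne0$. The QSDE is
$$
 \rd X=(AX-b\varphi'(q))\rd t+B\rd W,\qquad
 B:=\Theta M^{\rT},\quad A:=\Theta R+BJM/2,\quad b:=-\Theta c.
$$
The matrix $A$ is assumed to be \emph{Hurwitz} throughout. Since $\re^{-iq}X\re^{iq}=X+b$, the
vector $b$ is the largest displacement present in $\varphi(q)$. The reduced state obeys
\begin{equation}\label{master}
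 \dot\rho=K\rho+\rho K^\dagger+\sum_kL_k\rho L_k^\dagger,\qquad
 L:=\sqrt\Omega MX,\qquad K:=-iH-L^\dagger L/2.
\end{equation}
Its semigroup is the perturbation of the nominal Gaussian semigroup by the bounded map
$-i[\varphi(q),\cdot]$. Put
$$
 \Sigma:=BVB^{\rT},\qquad D:=c^{\rT}\Sigma c,\qquad \mu:=c^{\rT}Ab=b^{\rT}Rb.
$$
The channel is called \emph{nondegenerate} if $\mu\ne0$ and $D>0$. In this case, we define
\begin{equation}\label{par}
 f:=A^{\rT}c/\mu,\qquad p:=f^{\rT}X,\qquad \gamma:=-f^{\rT}Ab,\qquad
 \kappa:=D|a_1|^2/\mu^2 .
\end{equation}
Then $f^{\rT}b=1$, $[q,p]=i$ and $\rd q=\mu p\rd t+c^{\rT}B\rd W$. Thus $p$ is the momentum of
the channel, $\mu$ its inverse mass and $\gamma$ its damping rate. A nondegenerate channel is
called \emph{passive} if some real symmetric $\Pi_0\succ0$ satisfies the
Kalman-Yakubovich-Popov relations
\begin{equation}\label{KYP}
 A^{\rT}\Pi_0+\Pi_0A\preccurlyeq0,\qquad \Pi_0b=f.
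\end{equation}

\begin{lem}\label{lem:one}
If $n=2$, then $\Sigma\succ0$. If also $\mu\ne0$, the channel is passive and
$\gamma=-\Tr A>0$.
\end{lem}
\begin{proof}
We have $BJB^{\rT}=-A\Theta-\Theta A^{\rT}=-(\Tr A)\Theta\ne0$. Hence
$\Sigma+iBJB^{\rT}/2\succcurlyeq0$ implies $\det\Sigma>0$. By the Cayley-Hamilton theorem,
\begin{equation}\label{CH}
 A^{\rT}c=\mu f,\qquad A^{\rT}f=(\Tr A)f-(\det A/\mu)c .
\end{equation}
Since $c^{\rT}b=0$, this gives $\gamma=-\Tr A$. The matrix
$\Pi_0:=ff^{\rT}+\mu^{-2}(\det A)cc^{\rT}$ satisfies $\Pi_0b=f$ and
$A^{\rT}\Pi_0+\Pi_0A=-2\gamma ff^{\rT}$.
\end{proof}

A multimode example is a single junction shared by independently damped modes with positive
definite energy matrices. If $\mu_j>0$, $\gamma_j$ and $\Pi_{0j}$ refer to the $j$th mode, then
(\ref{KYP}) holds with $\Pi_0={\rm diag}(\mu_j\Pi_{0j}/\mu)$, and
$\gamma=\sum_j\mu_j\gamma_j/\mu>0$.

We write $|x|_\Pi:=\sqrt{x^{\rT}\Pi x}$ and denote the peak of the impulse response of
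$\lambda^{\rT}X$ by
\begin{equation}\label{g}
 g(\lambda):=\max_{t\geqslant0}|\lambda^{\rT}\re^{tA}b|.
\end{equation}
The letter $C$ denotes positive constants which may change from line to line. They never depend
on time or on the parameters that are taken large. The substitution
$(c,\varphi(y))\mapsto(-c,\varphi(-y))$ leaves the system unchanged and reverses $b$ and $f$.
Statements proved for $b^{\rT}\lambda>0$ therefore have counterparts for $b^{\rT}\lambda<0$.

\section{Cumulant-generating function of system variables}

A state is called \emph{regular} if
$$
 \Lambda(\lambda):=\ln\bE\re^{\lambda^{\rT}X}
$$
is finite for all $\lambda\in\mR^n$, and \emph{sub-Gaussian} if
$\Lambda(\lambda)\leqslant C(1+|\lambda|^2)$. Gaussian states and number states are sub-Gaussian.
For a regular state, $\Phi(z):=\bE\re^{z^{\rT}X}$ is entire. The CCRs give
$\re^{\lambda^{\rT}X/2}\re^{z^{\rT}X}\re^{\lambda^{\rT}X/2}=\re^{(\lambda+z)^{\rT}X}$, so that
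$\Phi(\lambda+z)/\Phi(\lambda)$ is the moment-generating function of the tilted state
\begin{equation}\label{tilt}
 \rho_\lambda:=\re^{\lambda^{\rT}X/2}\rho\,\re^{\lambda^{\rT}X/2}/\Phi(\lambda).
\end{equation}
Consequently, $|\Phi(z)|\leqslant\Phi(\Re z)$. Also, $\Lambda$ is \emph{convex}, because its
Hessian is the real covariance matrix of $\rho_\lambda$, and $\Lambda(0)=0$. The time argument is
shown only when needed.

\begin{lem}\label{lem:crude}
Regularity is preserved in time. For regular states,
\begin{align}
 \d_t\Phi&=z^{\rT}A\nabla\Phi+\tfrac12z^{\rT}\Sigma z\,\Phi
 -2i\sum_\omega a_\omega\sinh(\omega b^{\rT}z/2)\Phi(z+i\omega c),\label{Phi}\\
 |\d_t\Lambda-\lambda^{\rT}A\nabla\Lambda|&\leqslant
 C|\lambda|^2+C\sinh(|b^{\rT}\lambda|/2),\label{PDI}\\
 \Lambda(t,\lambda)&\leqslant\Lambda(0,\re^{tA^{\rT}}\lambda)+C|\lambda|^2
 +C|\lambda|\re^{g(\lambda)/2},\label{crude}
\end{align}
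where $C$ does not depend on the state. Invariant states exist. All of them are regular and
satisfy (\ref{crude}) without the first term on the right.
\end{lem}
\begin{proof}
For imaginary $z$, (\ref{Phi}) is the equation for the quasi-characteristic function
\cite{V15,VPJ}. Its last term comes from
$i[\re^{i\omega q},\re^{z^{\rT}X}]=-2i\sinh(\omega b^{\rT}z/2)\re^{(z+i\omega c)^{\rT}X}$. The
nominal semigroup acts as
$$
 \Phi(z)\mapsto\re^{Q_t(z)}\Phi(\re^{tA^{\rT}}z),\qquad
 Q_t(z):=\frac12\int_0^tz^{\rT}\re^{\tau A}\Sigma\re^{\tau A^{\rT}}z\,\rd\tau .
$$
The shifts by $i\omega c$ preserve $\Re z$, while $\Re Q_t(z)\leqslant Q_t(\Re z)$ and
$|\sinh\zeta|\leqslant\cosh\Re\zeta$. Hence the Dyson series converges uniformly when $t$ and
$\Re z$ are bounded. Its sum is entire and solves (\ref{Phi}). A probability distribution with an
entire characteristic function has all exponential moments, so the state is regular.

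The bound $|\Phi(\lambda+i\omega c)|\leqslant\Phi(\lambda)$ gives (\ref{PDI}), and integration
along the characteristics gives (\ref{crude}). In particular, the second moments stay bounded. The
time averages of a trajectory with bounded second moments are relatively compact in the trace norm,
and their limit points are invariant; see \cite{FR01}.

Finally, let $\rho$ be invariant, and take a regular state within trace distance $\eps$ of it. Its
trajectory remains within $\eps$ of $\rho$. Apply (\ref{crude}) along this trajectory to bound the
expectation of $\min(\re^{\lambda^{\rT}X},k)$. Letting $t\to\infty$, $\eps\to0$ and $k\to\infty$, in
this order, proves the last assertion.
\end{proof}

The estimate (\ref{PDI}) discards the oscillation of $\varphi$. The next two sections exploit it, in
order to replace $g/2$ in (\ref{crude}) by the correct exponent.

\section{Dressing of exponential weights}\label{sec:dress}

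In this section and the next, the channel is nondegenerate, the state is regular, and
$$
 u:=b^{\rT}\lambda\ \mbox{ is large and positive},\qquad s:=\re^{u/10}.
$$
All constants here are independent of the state. Consider the operators
$F=\int\re^{i(\omega q+yp)}\widehat F(\rd\omega,\rd y)$, where $\widehat F$ is a complex measure for
which the norms
$$
 \|F\|_k:=\int\re^{k(|\omega|+s^3|y|)}|\widehat F|(\rd\omega,\rd y),\qquad k\geqslant0,
$$
are all finite. These norms dominate the operator norm. We write $F=O(s^j)$, and say that $F$ has
order $j$, if for each fixed $k$ the ratio $\|F\|_k/s^j$ is bounded as $u\to\infty$.

The operator product $FG$ corresponds to the twisted convolution of the measures. Their ordinary
convolution corresponds to the product of Weyl symbols, which we denote by $F\cdot G$. The norms are
submultiplicative for both products. The derivations $\d_q:=i[p,\cdot]$ and $\d_p:=-i[q,\cdot]$
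multiply $\widehat F$ by $i\omega$ and $iy$. Thus $\d_q$ preserves the order, and $\d_p$ lowers it by
three. The kernel of the commutator has modulus at most
$|\omega y'-\omega'y|\leqslant s^{-3}(|\omega|+s^3|y|)(|\omega'|+s^3|y'|)$. Therefore, for $\delta>0$,
\begin{equation}\label{comm}
 \|[S,F]\|_k\leqslant\frac{\|S\|_{k+1}\|F\|_{k+\delta}}{\delta s^3},\qquad
 \frac{\|\ad_S^j(F)\|_k}{j!}\leqslant\Big(\frac{\re\|S\|_{k+2}}{s^3}\Big)^j\|F\|_{k+1},
\end{equation}
where the second inequality iterates the first with $\delta=1/j$. For $T=\re^S$ and a derivation $\d$,
we will use the expansions \cite{Wil}
\begin{equation}\label{Lie}
 TFT^{-1}=\sum_{j\geqslant0}\frac{\ad_S^j(F)}{j!},\qquad
 (\d T)T^{-1}=\sum_{j\geqslant0}\frac{\ad_S^j(\d S)}{(j+1)!}.
\end{equation}
If $S=O(s^2)$, then by (\ref{comm}) the part of either series from index $j$ onwards is $j$ orders
lower than $F$ or $\d S$, respectively.

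We regularize $1/p$ by
$$
 \chi(p):=\re^{-p^2/s^6},\qquad
 w(p):=\frac{1-\chi(p)}p=\int_0^\infty\sin(py)\,{\rm erfc}(s^3y/2)\rd y,
$$
so that $\chi=O(1)$ and $w=O(s^{-3})$. Let $H_1:=\mu p^2/2$, for which
$[F,H_1]=i\mu p\cdot\d_qF$. If the frequencies $\omega$ of $F$ lie in a fixed finite subset of
$(0,\infty)$, then $\cI(F):=(i/\mu)w\cdot\d_q^{-1}F$ is three orders lower than $F$, and
\begin{equation}\label{hom}
 [\cI(F),H_1]=\chi\cdot F-F.
\end{equation}
Conjugation by the exponential weight amplifies only the positive frequencies of the potential:
$$
 \varphi_u:=\re^{\lambda^{\rT}X/2}\varphi(q)\re^{-\lambda^{\rT}X/2}=\phi_1+O(1),\qquad
 \phi_1:=\sum_{\omega>0}a_\omega\re^{\omega u/2}\re^{i\omega q}=O(s^5).
$$
This allows us to define
\begin{equation}\label{S}
 S_1:=\cI(\phi_1),\qquad
 \phi_2:=\big[S_1,\phi_1+\tfrac12[S_1,H_1]\big]+\tfrac{iD}2(\d_qS_1)^2,\qquad
 S_2:=\cI(\phi_2).
\end{equation}
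Here, $S_1=O(s^2)$, $\phi_2=O(s^4)$ and $S_2=O(s)$, and the frequencies of $\phi_2$ are sums of two
positive frequencies of $\varphi$. With $S:=S_1+S_2$ and $T:=\re^S$, the \emph{dressed}
cumulant-generating function and expectation are
$$
 \wL(\lambda):=\ln\bE\big(\re^{\lambda^{\rT}X/2}T^\dagger T\re^{\lambda^{\rT}X/2}\big),\qquad
 \bra F\ket:=\frac{\Tr(T\rho_\lambda T^\dagger F)}{\Tr(T\rho_\lambda T^\dagger)} .
$$

\begin{lem}\label{lem:comp}
For $\nu$ in a fixed bounded subset of $\mR^n$,
\begin{equation}\label{comp}
 |\wL(\lambda)-\Lambda(\lambda)|\leqslant Cs^2,\qquad
 \bra\nu^{\rT}X\ket\leqslant\ln\bra\re^{\nu^{\rT}X}\ket\leqslant
 \Lambda(\lambda+\nu)-\Lambda(\lambda)+Cs^2 .
\end{equation}
\end{lem}
\begin{proof}
The operator norms of $T^{\pm1}$ are at most $\re^{Cs^2}$, which gives the first bound. Conjugation by
$\re^{\nu^{\rT}X/2}$ multiplies $\widehat S$ by $\re^{-\nu^{\rT}\Theta(\omega c+yf)/2}$. Hence
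$\re^{\nu^{\rT}X/2}T=T_\nu\re^{\nu^{\rT}X/2}$ with $\|T_\nu\|\leqslant\re^{Cs^2}$, so that
$\bra\re^{\nu^{\rT}X}\ket\leqslant\re^{Cs^2}\Tr(\rho_\lambda\re^{\nu^{\rT}X})$. The remaining
inequality is Jensen's.
\end{proof}

We will use (\ref{comp}) together with an elementary consequence of Markov's inequality. If
$\ln\bra\re^{\nu^{\rT}X}\ket\leqslant m$ for all $|\nu|\leqslant\delta$, where $m\geqslant1$, then
\begin{equation}\label{second}
 \bra X^{\rT}X\ket^{1/2}\leqslant Cm/\delta .
\end{equation}

\section{Computation of the rate operator}

\begin{lem}\label{lem:rate}
Suppose $|\lambda|\leqslant s$ and, at a given time,
\begin{equation}\label{nonres}
 h:=\Lambda(\lambda)-\Lambda(\lambda-f)\geqslant\re^{0.31u}.
\end{equation}
Then, for large $u$, the dressed probability of $p<h/2$ is at most $\re^{-h/4}$, and
$\bra w^2\ket\leqslant5/h^2$. Moreover, uniformly as $u\to\infty$,
\begin{equation}\label{rate}
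 \d_t\wL(\lambda)=\bra\lambda^{\rT}AX\ket+(\kappa+o(1))\re^u\bra w^2\ket+\Delta,\qquad
 |\Delta|\leqslant C\re^{0.3u}+C\re^{-u/10}\bra X^{\rT}X\ket^{1/2}.
\end{equation}
\end{lem}
\begin{proof}
By (\ref{comp}), $\bra\re^{-p}\ket\leqslant\re^{-h+Cs^2}$. Together with
$|w(p)|\leqslant\min(1,1/|p|)$, this proves the first two assertions.

On the operators of Section~\ref{sec:dress}, put $\nabla:=c\d_q+f\d_p$, and let $\{\cdot,\cdot\}$ be the
anticommutator. The nominal Heisenberg generator and its Ito product rule are
\begin{align*}
 \cG(F)&=i[H_1,F]+\tfrac12\{f^{\rT}AX,\d_pF\}+\tfrac12\nabla^{\rT}\Sigma\nabla F,\\
 \cG(FG)&=\cG(F)G+F\cG(G)+(\nabla F)^{\rT}B\Omega B^{\rT}\nabla G .
\end{align*}
Let $P:=T^\dagger T$, and integrate (\ref{Phi}) at $z=\lambda+i\omega c+iyf$ against $\widehat P$. This
is legitimate because $\Phi$ and $\nabla\Phi$ are bounded when $\Re z$ is bounded. It shows that
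$\d_t\re^{\wL}/\Phi(\lambda)$ is the expectation, in the state $\rho_\lambda$, of
$$
 \cG(P)+\tfrac12\{\lambda^{\rT}AX,P\}+\lambda^{\rT}\Sigma\nabla P
 +\tfrac12\lambda^{\rT}\Sigma\lambda P+i\varphi_u^\dagger P-iP\varphi_u .
$$
Write $\beta:=(\nabla T)T^{-1}=c\beta_q+f\beta_p$ and $\Re F:=(F+F^\dagger)/2$. Then
$\d_t\wL=\bra\alpha\ket$, where the rate operator is
\begin{equation}\label{alpha}
 \alpha=\Re(T\lambda^{\rT}AXT^{-1})+2\Re(\lambda^{\rT}\Sigma\beta)
 +\tfrac12\lambda^{\rT}\Sigma\lambda+\beta^\dagger B\Omega B^{\rT}\beta
 +2\Re\big((\cG(T)-iT\varphi_u)T^{-1}\big).
\end{equation}
By (\ref{Lie}), $\beta_q=\d_qS_1+O(s)$ and $\beta_p=O(s^{-1})$. Since $TXT^{-1}=X-i\Theta\beta$ and
$|\lambda|\leqslant s$, the first three terms of (\ref{alpha}) add up to $\lambda^{\rT}AX+O(s^3)$.

For the fourth term, note that the Weyl symbol $\re^{i\omega q}k(p)$ corresponds to the operator
$\re^{i\omega q}k(p+\omega/2)$. Hence $\d_qS_1=(i/\mu)\phi_1(q)w(p)+O(s^{-1})$, and
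$$
 \beta^\dagger B\Omega B^{\rT}\beta=D\mu^{-2}w(p)|\phi_1(q)|^2w(p)+O(s^3).
$$
The highest frequency dominates, so $|\phi_1|^2=(|a_1|^2+o(1))\re^u$ uniformly on $\mR$. This produces
the second term of (\ref{rate}).

It remains to treat the last term of (\ref{alpha}). From (\ref{Lie})--(\ref{S}),
\begin{align}
 T(H_1+\varphi_u)T^{-1}-H_1
 &=\phi_1+[S_1,H_1]+[S_2,H_1]+\big[S_1,\phi_1+\tfrac12[S_1,H_1]\big]+O(s^3)\nonumber\\
 &=\chi\cdot(\phi_1+\phi_2)-\tfrac{iD}2(\d_qS_1)^2+O(s^3).\label{Ham}
\end{align}
For $j,k\in\{q,p\}$, we have $(\d_j\d_kT)T^{-1}=\d_j\beta_k+\beta_k\beta_j$. Also, $[f^{\rT}AX,\cdot]$ is
a linear combination of $\d_q$ and $\d_p$. Therefore,
\begin{equation}\label{diff}
 \tfrac12(\nabla^{\rT}\Sigma\nabla T)T^{-1}=\tfrac D2(\d_qS_1)^2+O(s^3),\qquad
 \tfrac12\{f^{\rT}AX,\d_pT\}T^{-1}=f^{\rT}AX\beta_p+O(s).
\end{equation}
When (\ref{Ham}) is multiplied by $-i$ and added to the two expressions in (\ref{diff}), the terms
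$(\d_qS_1)^2$ cancel:
$$
 (\cG(T)-iT\varphi_u)T^{-1}=-i\chi\cdot(\phi_1+\phi_2)+f^{\rT}AX\beta_p+O(s^3).
$$
By the Cauchy-Schwarz inequality,
$|\bra f^{\rT}AX\beta_p\ket|\leqslant Cs^{-1}\bra X^{\rT}X\ket^{1/2}$. The operator
$\chi\cdot(\phi_1+\phi_2)$ is a finite sum of terms $F_\omega\chi(p+\omega/2)$ with $\omega>0$ and
$\|F_\omega\|\leqslant Cs^5$. Its dressed expectation is thus at most $Cs^5(\re^{-h/8}+\chi(h/2))$ in
modulus. This tends to zero, because $h\geqslant s^{3.1}$.
\end{proof}

Condition (\ref{nonres}) keeps the dressed state away from $p=0$, where the potential is not averaged.
We will verify it using
\begin{equation}\label{hlow}
 h\geqslant\frac{\Lambda(\lambda)-\Lambda(\lambda^\circ)}u,\qquad
 \lambda^\circ:=\lambda-(b^{\rT}\lambda)f,
\end{equation}
which follows from convexity for $u\geqslant1$.

\section{Upper bounds using contracting norms}

For a nondegenerate channel, a norm $N$ on $\mR^n$ is called \emph{admissible} if
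$$
 N(\re^{tA^{\rT}}\lambda)\leqslant N(\lambda)\ \ (t\geqslant0),\qquad
 |b^{\rT}\lambda|\leqslant N(\lambda),\qquad
 N(\lambda^\circ)<N(\lambda)\ \mbox{ whenever }b^{\rT}\lambda\ne0 .
$$
In this case, $g\leqslant N$. By compactness, there is also $\eta>0$ such that
\begin{equation}\label{eta}
 N(\lambda^\circ)\leqslant(1-\eta)N(\lambda)\qquad\mbox{whenever }
 |b^{\rT}\lambda|\geqslant N(\lambda)/2 .
\end{equation}

\begin{lem}\label{lem:norm}
For a passive channel, $|\cdot|_{\Pi_0^{-1}}$ is admissible. If $n=2$ and $\mu\ne0$, then $g$ is an
admissible norm, and $g(\lambda)=b^{\rT}\lambda$ in a neighbourhood of $f$.
\end{lem}
\begin{proof}
By (\ref{KYP}), $\re^{tA}$ is a contraction for $|\cdot|_{\Pi_0}$, and $|b|_{\Pi_0}=1$. Moreover,
$|\lambda^\circ|^2_{\Pi_0^{-1}}=|\lambda|^2_{\Pi_0^{-1}}-(b^{\rT}\lambda)^2$. This proves the first
assertion.

If $n=2$ and $\mu\neq0$, the vectors $b$ and $Ab$ are independent. Thus $g$ is a norm, and it clearly
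has the first two properties. The vector $\lambda^\circ$ is orthogonal to $b$, so it is a multiple of
$c$. Let $t_0>0$ maximize $|c^{\rT}\re^{tA}b|$. By (\ref{CH}), the function $k(t):=f^{\rT}\re^{tA}b$
vanishes at $t_0$ with a nonzero derivative. If $b^{\rT}\lambda\ne0$, it follows that at $t_0$ the
function $\lambda^{\rT}\re^{tA}b$ has modulus $g(\lambda^\circ)$ and a nonzero derivative. Hence
$g(\lambda)>g(\lambda^\circ)$.

Finally, $k(0)=1$, $\dot k(0)=-\gamma<0$ and
$k(t)^2\leqslant|\re^{tA}b|_{\Pi_0}^2=1-2\gamma\int_0^tk^2$, with $\Pi_0$ from Lemma~\ref{lem:one}. For
$\lambda$ near $f$, the maximum in (\ref{g}) is therefore attained at $t=0$.
\end{proof}

\begin{thm}\label{th:up}
Let the channel be nondegenerate and $N$ an admissible norm. If the initial state is sub-Gaussian or
invariant, then
$$
 \Lambda(t,\lambda)\leqslant C(1+N(\lambda))^2\re^{N(\lambda)/3},\qquad
 t\geqslant0,\ \lambda\in\mR^n .
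$$
\end{thm}
\begin{proof}
Choose a norm $N_1$ with $N_1(\re^{tA^{\rT}}\lambda)\leqslant\re^{-t/C}N_1(\lambda)$. For a large $U$ and
an arbitrary $t_1>0$, put
$$
 N_*:=N+N_1/U,\qquad
 m(x):=\max\{\Lambda(t,\lambda):\ 0\leqslant t\leqslant t_1,\ N_*(\lambda)\leqslant x\}.
$$
We will show that $m(U)\leqslant U^2\re^{U/3}$ for all $U$ above a threshold independent of $t_1$. The
theorem then follows with $U=N(\lambda)+C$.

Suppose the contrary. Since $m(x)=o(\re^x)$ by Lemma~\ref{lem:crude}, there is a first $x$ among
$U,U+1,\ldots$ with $m(x+1)\leqslant\re\,m(x)$. (This selection is the device of Borel's growth lemma.)
For this $x$,
\begin{equation}\label{big}
 m:=m(x)\geqslant\re^{x-U}m(U)\geqslant x^2\re^{x/3}.
\end{equation}
By convexity,
\begin{equation}\label{cone}
 \Lambda(t,\lambda')\leqslant mN_*(\lambda')/x\qquad
 \mbox{if }N_*(\lambda')\leqslant x,\ t\leqslant t_1 .
\end{equation}
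Let $\lambda$ attain $m$, so that $N_*(\lambda)=x$. By symmetry, assume that
$u=b^{\rT}\lambda\in[0,x]$. If $u\geqslant x/2$, use the dressing of Section~\ref{sec:dress}. Otherwise
take $T=I$, for which (\ref{comp}) holds with no error terms. Let $t$ maximize $\wL(\cdot,\lambda)$ over
$[0,t_1]$. Then $\Lambda(t,\lambda)\geqslant m-C\re^{x/5}$. For a sub-Gaussian initial state this forces
$t>0$, while for an invariant state $\wL$ is constant. In both cases, $\d_t\wL\geqslant0$.

For $\nu:=x^{-2}A^{\rT}\lambda$, the contraction properties and $x\geqslant U$ give
$$
 N_*(\lambda+\nu)\leqslant N_*(\re^{x^{-2}A^{\rT}}\lambda)+Cx^{-3}\leqslant x-x^{-2}/C .
$$
Hence, by (\ref{comp}), (\ref{cone}) and (\ref{big}),
$$
 \bra\lambda^{\rT}AX\ket\leqslant x^2\big(-x^{-3}m/C+C\re^{x/5}\big)\leqslant-m/(Cx).
$$
If $u<x/2$, then (\ref{PDI}) yields $m\leqslant Cx\re^{x/4}$, contrary to (\ref{big}).

If $u\geqslant x/2$, then (\ref{eta}) gives $N_*(\lambda^\circ)\leqslant(1-\eta/2)x$ for large $U$. By
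(\ref{hlow}) and (\ref{cone}), $h\geqslant m/(Cx)$, so Lemma~\ref{lem:rate} applies. The choice of $x$,
with (\ref{comp}) and (\ref{second}), gives $\bra X^{\rT}X\ket^{1/2}\leqslant Cm$. Thus (\ref{rate})
implies
$$
 0\leqslant-\frac m{Cx}+\frac{Cx^2\re^x}{m^2}+C\re^{0.3x}+C\re^{-x/20}m .
$$
By (\ref{big}), each of the last three terms is $o(m/x)$. This is again a contradiction.
\end{proof}

\section{Lower bounds for invariant states}

Lemma~\ref{lem:rate} applies only when $\Lambda$ is already large. To obtain a starting point, we
extract a component with large momentum from the invariant state.

Let $\cE$ be the space of vectors in the domains of all the operators $\re^{\lambda^{\rT}X}$,
$\lambda\in\mR^n$, with the seminorms $\|\re^{\lambda^{\rT}X}\psi\|$. By the CCRs, the system variables
and the operators $\re^{i\omega q}$ act continuously on $\cE$. Let
$\rho=\sum_j\pi_j|\psi_j\ket\bra\psi_j|$ be the spectral decomposition of an invariant state, with all
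$\pi_j>0$. By Lemma~\ref{lem:crude}, $\sum_j\pi_j\|\re^{\lambda^{\rT}X}\psi_j\|^2<\infty$ for every
$\lambda$. Denote by $\cD$ the closure in $\cE$ of the linear span of the $\psi_j$. The next lemma
adapts to this topology the known invariance of the support of $\rho$ under $K$ and $L_k$ \cite{FR02}.

\begin{lem}\label{lem:supp}
If $D>0$, then $\re^{iq}\cD\subset\cD$.
\end{lem}
\begin{proof}
The right-hand side of (\ref{master}) is a trace class operator. Its quasi-characteristic function
vanishes by (\ref{Phi}), so it is zero. Thus, for bounded linear functionals $l,l'$,
$$
 \sum_j\pi_j\Big(l(K\psi_j)\overline{l'(\psi_j)}+l(\psi_j)\overline{l'(K\psi_j)}
 +\sum_kl(L_k\psi_j)\overline{l'(L_k\psi_j)}\Big)=0 .
$$
A continuous functional on $\cE$ is a finite sum of functionals
$\psi\mapsto\bra\zeta|\re^{\lambda^{\rT}X}\psi\ket$. Approximating each $\zeta$ from the domain of
$\re^{\lambda^{\rT}X}$ extends the identity to all such functionals.

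Let $l$ be continuous and vanish on $\cD$. Taking $l'=l$ gives $l(L_k\psi_j)=0$, and then taking
$l'=\bra\psi_j|$ gives $l(K\psi_j)=0$. By the Hahn-Banach theorem and continuity, $\cD$ is invariant
under $K$ and all the $L_k$. Since $[q,L]=i\sqrt\Omega B^{\rT}c$ has squared length $D>0$, some
$[L_k,q]$ is a nonzero scalar. For $j\geqslant3$, the operator $\ad_{L_k}^j(K)$ is then a nonzero
multiple of $\varphi^{(j)}(q)$. The frequencies are distinct and nonzero, so $\re^{iq}$ is a linear
combination of these derivatives.
\end{proof}

\begin{thm}\label{th:low}
If the channel is nondegenerate, every invariant state satisfies
$\Lambda(uf)\geqslant\frac12u^{-2}\re^{u/3}$ for all large $u$.
\end{thm}
\begin{proof}
Put $\ell(u):=u^{-2}\re^{u/3}$. Take a large $u_0$ and let $k:=\lceil\ell(u_0)\rceil$. The vector
$\re^{ikq}\psi_1$ belongs to $\cD$, and its cumulant-generating function is that of $\psi_1$ plus
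$kb^{\rT}\nu$. Choose a unit vector $\psi$ in the span of finitely many $\psi_j$ whose
cumulant-generating function is within $1$ of this one at $f$ and at the vertices of a fixed cube. The
cube is to contain $\re^{tA^{\rT}}\nu$ for all $t\geqslant0$ and $|\nu|\leqslant1$.

Let $\Lambda_\psi$ refer to the trajectory that starts from $\psi$. Convexity and (\ref{crude}) give
\begin{equation}\label{seed}
 \Lambda_\psi(0,u_0f)\geqslant u_0(k-C)\geqslant\ell(u_0),\qquad
 \Lambda_\psi(t,\nu)\leqslant C\ell(u_0)\quad(t\geqslant0,\ |\nu|\leqslant1),
\end{equation}
where $C$ does not depend on $u_0$. Also, $|\psi\ket\bra\psi|\preccurlyeq C_\psi\rho$ for some finite
$C_\psi$. Since the semigroup is positive and fixes $\rho$,
\begin{equation}\label{dom}
 \Lambda(\lambda)\geqslant\Lambda_\psi(t,\lambda)-\ln C_\psi\qquad\mbox{for all }t,\lambda .
\end{equation}

We claim that if $u\geqslant u_0$ and $\Lambda_\psi(t_0,uf)\geqslant\ell(u)$, then
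$\Lambda_\psi(t,(u+1)f)\geqslant\ell(u+1)$ for some $t\in[t_0,t_0+1]$. Suppose not. Convexity and
(\ref{seed}) then give, on this interval,
\begin{equation}\label{loc}
 \Lambda_\psi(t,uf+\nu)\leqslant C\ell(u),\qquad|\nu|\leqslant1/(u+1).
\end{equation}
As long as $\Lambda_\psi(t,uf)\geqslant\ell(u)/2$, the bound (\ref{hlow}) gives
$h\geqslant\ell(u)/(2u)$, so Lemma~\ref{lem:rate} applies at $\lambda=uf$. By (\ref{comp}),
(\ref{second}) and (\ref{loc}), $\bra X^{\rT}X\ket^{1/2}\leqslant Cu\ell(u)$. Hence
$h/2\leqslant p\leqslant Cu\ell(u)$ with dressed probability at least $1/2$, and
$\bra w^2\ket\geqslant(Cu\ell(u))^{-2}$. For large $u_0$, (\ref{rate}) now gives
$$
 \d_t\wL_\psi\geqslant\frac{\re^u}{Cu^2\ell(u)^2}-Cu^2\ell(u)
 =\Big(\frac{u^2}C-C\Big)\re^{u/3}\geqslant\re^{u/3}.
$$
By (\ref{comp}), $\Lambda_\psi(t,uf)\geqslant\ell(u)+(t-t_0)\re^{u/3}-C\re^{u/5}$. The condition
$\Lambda_\psi(t,uf)\geqslant\ell(u)/2$ thus persists up to $t_0+1$, where the last bound contradicts
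(\ref{loc}). This proves the claim.

Induction and (\ref{dom}) show that $\Lambda(uf)\geqslant\ell(u)-\ln C_\psi$ for $u=u_0,u_0+1,\ldots$.
The theorem follows, since $\Lambda(uf)$ is eventually increasing and
$\ell(u-1)\geqslant\re^{-1/3}\ell(u)$.
\end{proof}

\section{Asymptotics of invariant states}

The two bounds localize the dressed state well enough for (\ref{rate}) to be solved asymptotically.

\begin{thm}\label{th:exact}
Let the channel be passive, with $\gamma>0$. Then, in every invariant state,
\begin{equation}\label{exact}
 \ln\bE\re^{up}\sim3\Big(\frac{D|a_1|^2\re^u}{\mu^2\gamma u}\Big)^{1/3}\quad(u\to\infty),
 \qquad\ln\bP(p>r)\sim-3r\ln r\quad(r\to\infty).
\end{equation}
\end{thm}
\begin{proof}
Let $F(u):=\Lambda(uf)$ and $N:=|\cdot|_{\Pi_0^{-1}}$, so that $N(f)=1$. By Theorems~\ref{th:up} and
\ref{th:low} and by (\ref{second}), Lemma~\ref{lem:rate} applies at $\lambda=uf$ with
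$|\Delta|\leqslant Cs^3$. Moreover, $F'(u)\geqslant F(u)/u$, so $s^3=o(F'(u))$.

Fix $\eps\in(0,1)$ and put $m_\pm:=F'(u\pm\eps)$. By (\ref{comp}) and convexity,
$\ln\bra\re^{\pm\eps p}\ket\leqslant\pm\eps m_\pm+Cs^2$. The interval $[m_--s^3,m_++s^3]$ therefore
contains $\bra p\ket$ and has dressed probability at least $1-2\re^{-\eps s^3/2}$. In particular,
$$
 (1-o(1))m_+^{-2}\leqslant\bra w^2\ket\leqslant(1+o(1))m_-^{-2}.
$$

Next, write $A^{\rT}f=-\gamma f+f_\perp$. Then $f^{\rT}\Pi_0^{-1}f_\perp=b^{\rT}f_\perp=0$. For
$\nu:=\pm f_\perp-u^{-1/6}f$ and large $u$, this orthogonality gives
$N(uf+u^{2/3}\nu)\leqslant u-\sqrt u/2$. Theorems~\ref{th:up} and \ref{th:low} imply that
$\Lambda(uf+u^{2/3}\nu)\leqslant F(u)$, and so $\Lambda(uf+\nu)\leqslant F(u)$ by convexity. By
(\ref{comp}),
$$
 |\bra f_\perp^{\rT}X\ket|\leqslant u^{-1/6}\bra p\ket+Cs^2=o(\bra p\ket).
$$
Since $\d_t\wL=0$, the identity (\ref{rate}) becomes $\gamma u\bra p\ket\sim\kappa\re^u\bra w^2\ket$.
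Hence
$$
 (1-o(1))F'(u-\eps)^3\leqslant\frac{\kappa\re^u}{\gamma u}\leqslant(1+o(1))F'(u+\eps)^3 .
$$
As $\eps$ is arbitrary, $F'(u)\sim(\kappa\re^u/(\gamma u))^{1/3}$. Integration gives the first relation
in (\ref{exact}).

Markov's inequality with $u=\theta\ln r$, $\theta<3$, gives $\ln\bP(p>r)\leqslant-\theta r\ln r+o(r)$.
Conversely, choose $u$ so that $F'(u-\eps)=(1+\eps)r$. Then $u\sim3\ln r$, and
$r':=(1+\eps)F'(u+\eps)\leqslant(1+C\eps)r$ for large $r$. Under the distribution of $p$ weighted by
$\re^{up-F(u)}$, Markov's inequality for $\re^{\pm\eps p}$ shows that $r<p\leqslant r'$ with probability
at least $1-2\re^{-\eps^2r}$. Thus $\bP(p>r)\geqslant\frac12\re^{F(u)-ur'}$, which gives the matching
bound as $\eps\to0$.
\end{proof}

For a single mode, the growth rate of $\Lambda$ can be found in other directions too. In what follows,
$$
 \sigma:=3\ \mbox{ if }\mu\ne0,\qquad\sigma:=2\ \mbox{ if }\mu=0 .
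$$

\begin{thm}\label{th:dir}
Let $n=2$ and $g(v)>0$. Then, in every invariant state,
$$
 \ln\Lambda(xv)=xg(v)/\sigma+O(\ln x),\qquad x\to\infty .
$$
\end{thm}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:crude} if $\mu=0$, and from Theorem~\ref{th:up} with $N=g$ if
$\mu\ne0$. For the lower bounds, normalize $g(v)=1$.

Let $\mu\ne0$. We first extend Theorem~\ref{th:low} to all $\lambda$ with $u=b^{\rT}\lambda$ large and
$|\lambda|\leqslant Cu$. For a small fixed $\eps$ and $k:=15/\eps$, define $\lambda'$ by
$$
 (u-k\ln u)f=\eps\lambda+(1-\eps)\lambda'.
$$
Since $\lambda'/u$ is close to $f$, Lemma~\ref{lem:norm} gives
$g(\lambda')=b^{\rT}\lambda'\leqslant u-(k+15)\ln u$. By Theorems~\ref{th:up} and \ref{th:low},
$\Lambda(\lambda')<\Lambda((u-k\ln u)f)$ for large $u$. Convexity now yields
\begin{equation}\label{face}
 \Lambda(\lambda)\geqslant\Lambda((u-k\ln u)f)\geqslant u^{-C}\re^{u/3}.
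\end{equation}

We next transport this bound along the nominal flow. Let $t_*$ attain the maximum that defines $g(v)$,
and put
$$
 \lambda_j:=x(I-A^{\rT}/x)^{-j}v=x\re^{jA^{\rT}/x}v+O(1),\qquad
 0\leqslant j\leqslant j_*:=\lfloor xt_*\rfloor .
$$
Then $g(\lambda_j)=x+O(1)$ for all these $j$, and $|b^{\rT}\lambda_{j_*}|=x+O(1)$. By (\ref{face}) and
symmetry, $\Lambda(\lambda_{j_*})\geqslant2x^{-C_0}\re^{x/3}$ for some $C_0$. There are $O(x)$ steps from
$\lambda_{j_*}$ to $\lambda_0=xv$, so it suffices to prove that
\begin{equation}\label{step}
 \Lambda(\lambda_j)\geqslant x^{-C_0}\re^{x/3}\quad\Longrightarrow\quad
 \Lambda(\lambda_{j-1})\geqslant\Lambda(\lambda_j)-C\re^{0.3x}.
\end{equation}
Here, $\lambda_{j-1}=\lambda_j+\nu$, where $\nu:=-A^{\rT}\lambda_j/x$ is bounded. If
$|b^{\rT}\lambda_j|<g(\lambda_j)/2$, then (\ref{step}) follows from convexity and (\ref{PDI}). Otherwise,
assume by symmetry that $b^{\rT}\lambda_j\geqslant g(\lambda_j)/2$. Theorem~\ref{th:up} and (\ref{eta})
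give $\Lambda(\lambda_j^\circ)\leqslant Cx^2\re^{(1-\eta)x/3}$, so (\ref{nonres}) holds by (\ref{hlow}).
Theorem~\ref{th:up} and (\ref{second}) also give $\bra X^{\rT}X\ket^{1/2}\leqslant Cx^2\re^{x/3}$, whence
$|\Delta|\leqslant C\re^{0.3x}$. The second term of (\ref{rate}) is nonnegative and $\d_t\wL=0$. Hence
$\bra\nu^{\rT}X\ket\geqslant-C\re^{0.3x}$, and (\ref{comp}) proves (\ref{step}).

Now let $\mu=0$. Then $Ab=-\tau b$ for some $\tau>0$, and $g(v)=|b^{\rT}v|$. Assume that $b^{\rT}v=1$.
Since $b^{\rT}\re^{tA^{\rT}}c=0$, the imaginary shifts in the Dyson series for (\ref{Phi}) do not affect
the hyperbolic sines. At $z=xv$, these equal $\sinh(\omega x\re^{-\tau t}/2)$, with $t$ counted backwards
from the final time, and they are integrable over $t\geqslant0$. Letting the time horizon tend to
infinity and using dominated convergence, we sum the series to the Feynman-Kac formula
$$
 \Phi(xv)=\bE\exp\Big(xv^{\rT}\zeta_0+4\int_0^\infty\sum_{\omega>0}
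 \sinh(\omega x\re^{-\tau t}/2)\,\Im\big(a_\omega\re^{i\omega c^{\rT}\zeta_{-t}}\big)\rd t\Big).
$$
Here, $\zeta$ is the classical stationary Ornstein-Uhlenbeck process with drift matrix $A$ and diffusion
matrix $\Sigma\succ0$. With positive probability, $|\zeta_0|\leqslant C$ and
$\Im(a_1\re^{ic^{\rT}\zeta_{-t}})\geqslant|a_1|/2$ for all $t\in[0,1]$. On this event and for large $x$,
the integral over $[0,1]$ is at least $\re^{x/2}/(Cx)$. The rest of the integral is at most
$Cx\exp(x\re^{-\tau}/2)$ in modulus. Hence $\Lambda(xv)\geqslant\re^{x/2}/(Cx)$.
\end{proof}

\section{Critical risk-sensitive storage functions}

For a real symmetric matrix $\Pi\succ0$ and a risk-sensitivity parameter $\theta>0$, define
\begin{equation}\label{crit}
 \xi:=\sqrt{X^{\rT}\Pi X},\qquad\Xi_\theta:=\bE(1+\xi)^{\theta\xi},\qquad
 \theta_*:=\frac{\sigma}{\max_{t\geqslant0}|\re^{tA}b|_\Pi}.
\end{equation}
We can now state the main result.

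\begin{thm}\label{th:main}
Consider the system (\ref{H}) with a Hurwitz matrix $A$. Suppose that either (a) $n=2$ and $\Pi\succ0$ is
arbitrary, or (b) $n$ is arbitrary, the channel is passive and $\Pi=\Pi_0$, in which case $\theta_*=3$.
\begin{enumerate}
\item If $\theta<\theta_*$, then $\Xi_\theta$ is bounded in time for every sub-Gaussian initial state and
is finite in every invariant state.
\item If $\theta>\theta_*$, then $\Xi_\theta=\infty$ in every invariant state, and
$\sup_{t\geqslant0}\Xi_\theta(t)=\infty$ for every initial state.
\item In case (b) with $\gamma>0$, every invariant state satisfies $\ln\bP(\xi>r)\sim-3r\ln r$ as
$r\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
We first replace $\xi$ by a classical norm. By Williamson's theorem,
$\xi^2=\sum_j\tau_j(\widehat n_j+1/2)$, with $\tau_j>0$ and commuting number operators $\widehat n_j$.
Let $Z\in\mR^n$ be the outcome of the heterodyne measurement of these modes. Each $v^{\rT}Z$ is
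distributed as $v^{\rT}X$ plus an independent centred Gaussian variable. Hence
\begin{equation}\label{het}
 0\leqslant\ln\bE\re^{\lambda^{\rT}Z}-\Lambda(\lambda)\leqslant C|\lambda|^2 .
\end{equation}
The distribution of $|Z|_\Pi^2$ is obtained by drawing $(n_j)$ from the number distribution of the state
and forming $\sum_j\tau_j|G_j|^2/2$, where the $G_j$ are independent standard normal vectors in
$\mR^{2n_j+2}$. The square root of this sum is a Lipschitz function of $(G_j)$ with a constant independent
of $(n_j)$. Its conditional mean square is $\xi^2+\sum_j\tau_j/2$. By Gaussian concentration, this couples
$|Z|_\Pi$ and $\xi$ so that, for every state,
\begin{equation}\label{couple}
 \bP\big(\big||Z|_\Pi-\xi\big|>y\ \big|\ \xi\big)\leqslant C\re^{-y^2/C}.
\end{equation}
Put $E_\theta(r):=(1+r)^{\theta r}$. For $\theta<\theta'$, we have
$E_\theta(r+y)\leqslant E_{\theta'}(r)E_C(y)$, as is seen by treating $y\leqslant\eps r$ and $y>\eps r$
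separately. Thus (\ref{couple}) implies
\begin{equation}\label{equiv}
 \bE E_\theta(|Z|_\Pi)\leqslant C\Xi_{\theta'},\qquad
 \Xi_\theta\leqslant2\bE E_\theta(|Z|_\Pi+C)\leqslant C\bE E_{\theta'}(|Z|_\Pi).
\end{equation}

1) Let $|v|_{\Pi^{-1}}=1$. We use Lemma~\ref{lem:crude} if $\mu=0$. If $\mu\ne0$, we use
Theorem~\ref{th:up}, with $N=g$ in case (a) and $N=|\cdot|_{\Pi_0^{-1}}$ in case (b). In all cases,
$$
 \Lambda(t,xv)\leqslant C(1+x)^2\re^{x/\theta_*},\qquad t,x\geqslant0 .
$$
By (\ref{het}) and Markov's inequality with $x=\theta'\ln r$, where $\theta'<\theta_*$, we get
$\ln\bP(v^{\rT}Z>r)\leqslant-\theta'r\ln r+o(r)$, uniformly in time. For each $\eps>0$, there are finitely
many such $v$ with $|z|_\Pi\leqslant(1+\eps)\max_vv^{\rT}z$ for all $z$. Hence $\bE E_\theta(|Z|_\Pi)$ is
bounded for every $\theta<\theta_*$, and (\ref{equiv}) applies.

2) Suppose that $\Xi_\theta<\infty$ in an invariant state, and take $\theta_*<\theta'<\theta$. For
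$|v|_{\Pi^{-1}}=1$, (\ref{het}) and (\ref{equiv}) give
$$
 \Lambda(xv)\leqslant C+\sup_{r\geqslant0}\big(xr-\theta'r\ln(1+r)\big)\leqslant C\re^{x/\theta'}.
$$
In case (a), we can choose $v$ with $g(v)=\sigma/\theta_*$, which contradicts Theorem~\ref{th:dir}. In
case (b), the choice $v=f$ contradicts Theorem~\ref{th:low}. If $\Xi_\theta$ were bounded along some
trajectory, a limit point of its time averages would be an invariant state. By lower semicontinuity it
would have $\Xi_\theta<\infty$, which has just been excluded.

3) The upper bound follows from 1) and Markov's inequality. Since $f^{\rT}Z\leqslant|Z|_{\Pi_0}$, the bound
(\ref{couple}) gives
$$
 \bP(\xi>r)\geqslant\bP(f^{\rT}Z>r+r^{2/3})-C\re^{-r^{4/3}/C}
 \geqslant\tfrac12\bP(p>r+r^{2/3})-C\re^{-r^{4/3}/C}.
$$
Theorem~\ref{th:exact} completes the proof.
\end{proof}

As an example, let $a$ be an annihilation operator, $\widehat n=a^\dagger a$, and
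$$
 H=\omega_0\widehat n-E_J\cos(\phi_0(a+a^\dagger)),\qquad\omega_0,\phi_0>0,\quad E_J\ne0,
$$
with the usual linear damping by a thermal bath. For the standard quadratures and $\Pi=I$, we have
$\xi^2=2\widehat n+1$, and the maximum in (\ref{crit}) is $|b|=\sqrt2\phi_0$. The invariant expectation of
$\exp(\vartheta\sqrt{\widehat n}\ln(1+\widehat n))$ is therefore finite for $\vartheta<3/(2\phi_0)$ and
infinite for $\vartheta>3/(2\phi_0)$. This threshold is the same for every Josephson energy $E_J\neq0$,
every positive damping rate and every temperature, including zero.

In particular, for the systems of Theorem~\ref{th:main}, the quadratic-exponential moments of \cite{VP} are
infinite in all invariant states, and the moments $\Xi_\theta$ with $\theta<\theta_*$ take their place. We
have not treated the boundary value $\theta=\theta_*$, several perturbation channels, or the critical value
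for multimode systems outside case (b).

\end{document}
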